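\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\rem}[1]{\medskip\noindent\textsc{Remark #1.}}
\newcommand{\finish}{\hfill$\Box$\medskip}

\title{Noisy classification with a smooth boundary\\ and piecewise smooth densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discriminant analysis in $\R^d$, $d\ge2$, from two samples observed with errors whose coordinates are independent, ordinary smooth and of known law. The Bayes set is a boundary fragment of H\"older regularity $\gamma>1$. On each side of the boundary, the difference of the two densities is the power $1/\alpha$ of the vertical distance to the boundary, times an unknown amplitude which is bounded away from zero and has H\"older regularity $s>0$. We find the minimax rates for the symmetric difference and for the excess risk. The bounds match up to constants, except under one critical relation between the parameters, where a logarithmic gap remains. On these classes, the rate that Loustau and Marteau expected to be optimal is attainable if and only if $s$ is at least an explicit threshold $s^\star\in(0,\gamma-1)$, and it can be beaten when $s>s^\star$. Beyond a second threshold, the rate for the symmetric difference depends neither on $\alpha$ nor on the vertical error.
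\end{abstract}

\section{Introduction}

Suppose that we observe two independent samples
\begin{equation}\label{eq:model}
Z_i^{(1)}=X_i^{(1)}+\epsilon_i^{(1)},\quad i=1,\dots,n,\qquad
Z_j^{(2)}=X_j^{(2)}+\epsilon_j^{(2)},\quad j=1,\dots,m.
\end{equation}
The $X_i^{(1)}$ are i.i.d.\ with unknown density $f$ on $\R^d$, and the $X_j^{(2)}$ are i.i.d.\ with unknown density $g$. The errors are i.i.d., independent of these variables, with known density $\eta$. A new point of $K=[0,1]^d$, observed without error, has to be attributed to $f$ or to $g$. The best rule is given by the Bayes set $G_K^\star=\{x\in K:f(x)\ge g(x)\}$, which we want to estimate. We write $N=n\wedge m$.

Without errors, Mammen and Tsybakov \cite{MT} expressed the rates of convergence through the H\"older regularity $\gamma$ of the boundary of $G_K^\star$ and a margin exponent $\alpha$. Their theory needs no smoothness of the densities. The same is true of the image models of Korostelev and Tsybakov \cite{KT}.

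With errors, Loustau and Marteau treated a globally smooth difference $f-g$ in \cite{LM15}, and a smooth boundary in \cite{LM13}. In the latter paper the Fourier transform of the $i$th error coordinate decays like $|t|^{-\beta_i}$. They give the lower bounds $N^{-1/\kappa_0}$ for the symmetric difference and $N^{-(1+1/\alpha)/\kappa_0}$ for the excess risk, where
\begin{equation}\label{eq:kappa0}
\kappa_0=1+\frac2\alpha+2\beta_d+\frac{d-1+2\sum_{i<d}\beta_i}{\gamma}.
\end{equation}
Their upper bounds, stated for $\gamma>d-1$, are slower. They expect the lower bounds to be the true rates. They also suggest a way to reach them: add some smoothness of $f-g$, and strengthen the margin assumption near the boundary \cite[Section 5]{LM13}. They do not say which class should be used, or how much smoothness would be needed.

In dimension one, it is known that smoothness away from a singularity helps to locate it from indirect data. Following work of Neumann \cite{Neu}, Goldenshluger, Tsybakov and Zeevi \cite{GTZ} obtained the rate $N^{-(s+1)/(2s+2\beta+1)}$ for the location of a jump. There the function has smoothness $s$ apart from the jump, the convolution has order $\beta>1/2$, and the noise is white with level $N^{-1/2}$; see also \cite{GJTZ}. In several dimensions, \cite{GZ} and \cite{BKY} estimate convex sets from indirect data, and \cite{CD} recovers piecewise smooth images in $L^2$ from Radon data. We know of no published sharp rate for a H\"older boundary between two smooth pieces in the model \eqref{eq:model}.

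The purpose of this paper is to find how far the suggestion of \cite{LM13} can go. We assume that, on each side of the boundary, $|f-g|$ is the power $1/\alpha$ of the vertical distance to the boundary, times an amplitude of regularity $s$ which is bounded away from zero. For all $d\ge2$, $\alpha\in(0,\infty]$, $\gamma>1$, $s>0$ and $\beta_i>1/2$, we determine the exponent $\kappa$ which takes the place of $\kappa_0$. It is given in \eqref{eq:kappa}, and it goes through up to four regimes as $s$ grows. It equals $\kappa_0$ for exactly one value $s^\star$. For $s<s^\star$ no classifier reaches the rates of \eqref{eq:kappa0}, and for $s>s^\star$ we construct one that is polynomially faster. Our bounds match up to constants, except in one critical case where they differ by a power of $\log N$.

Section \ref{s:model} gives the assumptions and the classifier. Sections \ref{s:lower} and \ref{s:upper} state the lower and upper bounds, and Section \ref{s:conclusion} discusses them. Section \ref{s:prelim} states the deterministic estimate behind the upper bound. The proofs are in Section \ref{s:proofs}, and three auxiliary lemmas are in Section \ref{s:appendix}.

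\section{A multiscale deconvolution classifier}\label{s:model}

\subsection{Model}

Let $d\ge2$ and $I=[0,1]^{d-1}$. Points of $K$ are written $x=(u,y)$ with $u\in I$ and $y\in[0,1]$. A classifier is a measurable set $\hat G\subset K$ built from the data. With $Q$ the Lebesgue measure, we use the two losses
\[
d_\Delta(G,G_K^\star)=Q(G\Delta G_K^\star),\qquad
d_{f,g}(G,G_K^\star)=\int_{G\Delta G_K^\star}|f-g|\,dQ .
\]
The second is twice the excess Bayes risk. The symbol $d_\square$ stands for either loss, and we put
\[
p_\square=1\ \text{ for } d_\Delta,\qquad p_\square=1+1/\alpha\ \text{ for } d_{f,g}.
\]
For $b:I\to[0,1]$, let $G_b=\{(u,y)\in K:y\le b(u)\}$. We write $\phi^*(t)=\int e^{\ii t\cdot x}\phi(x)\,dx$ and $\la t\ra=(1+t^2)^{1/2}$.

\subsection{Assumptions}

Let $\lfloor\gamma\rfloor$ be the largest integer strictly smaller than $\gamma$. A function on a cube belongs to $\Sigma(\gamma,L)$ if it is $\lfloor\gamma\rfloor$ times continuously differentiable and, for all $x$ and $x'$, its Taylor polynomial of degree $\lfloor\gamma\rfloor$ at $x$ approximates it at $x'$ within $L|x-x'|^\gamma$.

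Fix $\alpha\in(0,\infty]$, $\gamma>1$ and $s>0$. Fix also positive constants $L,c_1,a_0,a_1$ with $a_0<a_1$ and $4a_0<1\wedge c_1$. These two inequalities only serve to leave room in the class for the lower bound. Set $\nu=1/\alpha$ and, with $0^0=1$,
\[
\sigma_+(v)=v^\nu\mathbf 1_{\{v\ge0\}},\qquad
\sigma_-(v)=-|v|^\nu\mathbf 1_{\{v<0\}},\qquad \sigma=\sigma_++\sigma_- .
\]
These functions are nondecreasing and homogeneous of degree $\nu$.

\medskip\noindent
\textbf{Margin and Regularity Assumption.} Let $\Theta$ be the set of pairs $(a,b)$, with $a=(a_+,a_-)$, such that
\[
b\in\Sigma(\gamma,L)\text{ on }I,\quad \tfrac14\le b\le\tfrac34,\qquad
a_\pm\in\Sigma(s,L)\text{ on }K,\quad a_0\le a_\pm\le a_1 .
\]
The class $\FF(\alpha,\gamma,s)$ consists of the pairs $(f,g)$ of densities on $\R^d$, bounded by $c_1$, such that for some $(a,b)\in\Theta$ and all $(u,y)\in K$,
\begin{equation}\label{eq:class}
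(f-g)(u,y)=h_{a,b}(u,y):=\sum_\pm a_\pm(u,y)\,\sigma_\pm(b(u)-y).
\end{equation}

\noindent
\textbf{Noise Assumption.} We have $\eta(x)=\prod_{i=1}^d\eta_i(x_i)$, each $\eta_i^*$ is continuously differentiable, and there are $\beta_i>1/2$ and $C_\eta>0$ such that, for all $t\in\R$,
\[
C_\eta^{-1}\la t\ra^{-\beta_i}\le|\eta_i^*(t)|\le C_\eta\la t\ra^{-\beta_i},\qquad
|(\eta_i^*)'(t)|\le C_\eta\la t\ra^{-\beta_i}.
\]

\rem{1} The Noise Assumption is that of \cite{LM13}. Under \eqref{eq:class} we have $G_K^\star=G_b$. Moreover $Q\{x\in K:|f-g|\le t\}$ is at most $2(t/a_0)^\alpha$ if $\alpha<\infty$, and is zero for $t<a_0$ if $\alpha=\infty$. So $\FF(\alpha,\gamma,s)$ is contained in the class $\FF(\alpha,\gamma)$ of \cite{LM13}, for suitable margin constants. For $\alpha=\infty$, \eqref{eq:class} says that $f-g$ is smooth on both sides of the boundary and jumps across it. For $\alpha<\infty$ it is a smooth version of the two-sided margin condition used in \cite{CN}. No smoothness is asked of $f$ or $g$ separately.

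\medskip
The rates involve three positive numbers,
\[
B=\sum_{i=1}^{d-1}\beta_i,\qquad \Gamma=d-1+2B,\qquad \theta=2\beta_d+2\nu-1 .
\]
Here $\Gamma$ collects the horizontal difficulties and $\theta$ the vertical ones. In this notation, $\kappa_0=2+\Gamma/\gamma+\theta$. Define
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
\displaystyle 2+\frac{d-1}{\gamma}+\frac{2B+\theta}{s+1}&\text{if } s\le\gamma-1,\\[3mm]
\displaystyle 2+\max\Big\{\frac{\Gamma+\theta}{s+1},\ \frac\Gamma\gamma+\theta\Big(1-\frac s\gamma\Big)_+\Big\}&\text{if } s\ge\gamma-1 .
\end{cases}
\end{equation}
The two lines agree at $s=\gamma-1$. We call \emph{critical} the case where both $\gamma-1<s\le\gamma$ and $s\theta=\Gamma$. Put
\[
\delta=N^{-1/\kappa},\qquad
\bar\delta=\begin{cases}\delta\log N&\text{in the critical case,}\\ \delta&\text{otherwise.}\end{cases}
\]

\subsection{The classifier}

Let $\phi$ be a smooth function supported in $K$, and define $\phi_\eta$ by $\phi_\eta^*(t)=\phi^*(t)/\eta^*(-t)$. Then $\E\phi_\eta(x+\epsilon)=\phi(x)$ for all $x$. Split each sample into two halves. For $i=1,2$, let $S_i(\phi)$ be the mean of $\phi_\eta$ over the $i$th half of the first sample, minus its mean over the $i$th half of the second. Thus $\E S_i(\phi)=\int(f-g)\phi$.

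\paragraph{Test functions.} We fix three smooth functions with compact support.
\begin{itemize}
\item $W\ge0$ is supported in $(0,1)^d$ and is not identically zero.
\item $\psi$ is supported in $(0,1)^{d-1}$, with $\int\psi=1$ and $\int u^\mu\psi=0$ for $1\le|\mu|\le\gamma\vee s$.
\item $k$ is even, is supported in $(-1,1)$, and satisfies
\begin{equation}\label{eq:k}
\int k\,d\sigma_\pm=1,\qquad\int v^j\sigma_\pm(v)k(v)\,dv=0\quad\text{for all integers }0\le j\le s .
\end{equation}
\end{itemize}
Such a $k$ exists because, on $[0,1)$, the measure $d\sigma_+$ is not a linear combination of the measures $v^{\nu+j}dv$. The conditions for $\sigma_-$ follow by evenness. This kernel plays the part of the probe functional of \cite{GTZ}.

The \emph{profiles} are the functions $x^\mu W(x)$ with $|\mu|\le\lfloor s\rfloor$, the functions $\psi(u)k(v)$ and $\{\psi(u)-2^{1-d}\psi(u/2)\}k(v)$, and the images of the last two under sign changes of the coordinates of $u$. The dictionary $\DD$ consists of all functions of the form
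\begin{equation}\label{eq:test}
\phi(u,y)=r^{1-d}\ell^{-\nu}\,\Phi\Big(\frac{u-u_0}{r},\frac{P(u)-y}{\ell}\Big)
\end{equation}
whose support lies in $K$. Here $\Phi$ is a profile, $u_0\in I$, and $r,\ell\in(0,1]$ satisfy $(r\wedge\ell)^{d-1}\ell\ge1/N$. The polynomial $P$ has degree at most $\lfloor\gamma\rfloor$ and coefficients bounded by a fixed constant. This constant is large enough to allow every Taylor polynomial of a boundary in $\Theta$, shifted by at most one. The noise level of \eqref{eq:test} is
\[
V(\phi)=V(r,\ell)=N^{-1/2}\,r^{-(d-1)/2}\,\ell^{-\theta/2}\,(r\wedge\ell)^{-B}.
\]

\paragraph{First stage.} Enumerate a countable subset of $\Theta$ which is dense for the uniform norm. Let $(\tilde a,\tilde b)$ be its first element at which the criterion
\begin{equation}\label{eq:pilot}
(a,b)\mapsto\sup_{\phi\in\DD}\frac{|S_1(\phi)-\int h_{a,b}\,\phi|}{V(\phi)}
\end{equation}
is within $1$ of its infimum. Write $\tilde h=h_{\tilde a,\tilde b}$.

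\paragraph{Second stage.} Set $\ell_0=\delta^{1/(s+1)}$, $r_0=\delta^{1/\gamma}\vee\ell_0$ and $r_j=2^{-j}r_0$. Let $J$ be the first index with $r_J\le\delta^{1/\gamma}$, so that $J=0$ when $s\le\gamma-1$. For $1\le j\le J$, put
\begin{equation}\label{eq:ell}
\ell_j=\min\big\{\ell_*,\ \ell_0\,2^{\,js-\varepsilon(j\wedge(J-j))}\big\}.
\end{equation}
The constant $\varepsilon\in[0,s)$ is chosen in Lemma \ref{lem:scales}, and $\ell_*\le1/16$ is chosen just below.

Fix $u_0\in I$, and let $P$ be the Taylor polynomial of $\tilde b$ at $u_0$. Let $\psi_r(u)=r^{1-d}\psi((u-u_0)/r)$, where we change the sign of the $i$th argument of $\psi$ if $u_{0,i}>1/2$. Then $\psi_r$ is supported in $I$ for $r\le 1/2$. Put $\zeta_0=\psi_{r_0}$ and $\zeta_j=\psi_{r_j}-\psi_{r_{j-1}}$ for $j\ge1$. Define
\begin{equation}\label{eq:phij}
\phi_j(u,y)=\zeta_j(u)\,\ell_j^{-\nu}k\Big(\frac{P(u)-y}{\ell_j}\Big),\qquad
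T_j=\sum_\pm\int\tilde a_\pm\big(u_0,\tilde b(u_0)-\ell_jv\big)k(v)\,d\sigma_\pm(v).
\end{equation}
By \eqref{eq:k} and the H\"older continuity of $\tilde a_\pm$, we can fix $\ell_*$ so small that $T_j\ge a_0$ whenever $\ell_j\le\ell_*$. Finally, let $\hat b(u_0)$ be the projection on $[0,1]$ of
\begin{equation}\label{eq:onestep}
\tilde b(u_0)+\sum_{j=0}^J\frac1{T_j}\Big(S_2(\phi_j)-\int\tilde h\,\phi_j\Big).
\end{equation}
The classifier is $\hat G=G_{\hat b}$. It follows the classical scheme of a minimum distance estimator improved by one Newton step. Its particular feature is that each horizontal scale $r_j$ of the boundary is corrected with its own vertical bandwidth $\ell_j$.

\section{Lower bound}\label{s:lower}

\begin{thm}\label{thm:lower}
Let $d\ge2$, $\alpha\in(0,\infty]$, $\gamma>1$ and $s>0$, and let the Noise Assumption hold. Then, with $\kappa$ given by \eqref{eq:kappa},
\[
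\liminf_{N\to\infty}\ \inf_{\hat G}\ \sup_{(f,g)\in\FF(\alpha,\gamma,s)}N^{p_\square/\kappa}\,\E\,d_\square(\hat G,G_K^\star)>0,
\]
where the infimum is over all classifiers.
\end{thm}

\rem{2} The mechanism is as follows. Raise the boundary by $\delta$ over a horizontal width $w\ge\delta^{1/\gamma}$. If $\delta\le\ell\,(w\wedge\ell)^s$, a change of the amplitude can hide this move, up to an oscillation confined to a layer of thickness $\ell$. The best value is $\ell=1$ when no such change is possible. The move is undetectable when $\delta\le V(w,\ell)$. The three expressions in \eqref{eq:kappa} come from three choices of $(w,\ell)$.

\rem{3} For $s<\gamma-1$ the layer is much thinner than it is wide. We place it along a tilted plane, so that it is thin in every coordinate direction. Each error coordinate then acts at the scale $\ell$. The construction of \cite{LM13} uses a horizontal plane, for which the first $d-1$ coordinates act only at the larger scale $w$.

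\rem{4} For $s\ge\gamma-1$ we use a horizontal plane, and the perturbation must oscillate horizontally. An oscillating boundary is not enough. Indeed $f-g$ depends nonlinearly on $b$, and the higher order terms would produce low frequencies, which the errors do not damp. We cancel all orders at once by placing identical bumps according to the Prouhet--Thue--Morse signs (see \cite{AS}).

\section{Upper bounds}\label{s:upper}

\subsection{A pointwise result}

\begin{thm}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:lower}, for every $p\ge1$ there is a constant $C$ such that, for $N$ large enough,
\[
\sup_{(f,g)\in\FF(\alpha,\gamma,s)}\ \sup_{u\in I}\ \E|\hat b(u)-b(u)|^p\le C\bar\delta^{\,p}.
\]
\end{thm}

\subsection{Rates of convergence and thresholds}

\begin{cor}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:lower}, and outside the critical case,
\[
\inf_{\hat G}\ \sup_{(f,g)\in\FF(\alpha,\gamma,s)}\E\,d_\square(\hat G,G_K^\star)\asymp N^{-p_\square/\kappa},
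\]
and $G_{\hat b}$ attains this rate for both losses. In the critical case, $G_{\hat b}$ attains the lower bound of Theorem \ref{thm:lower} up to a factor $(\log N)^{p_\square}$.
\end{cor}

\begin{cor}\label{cor:threshold}
Under the same assumptions, let
\[
s^\star=\frac{2B(\gamma-1)}{2B+\gamma\theta}\in(0,\gamma-1),\qquad
s^{\star\star}=\max\Big\{\gamma,\ \gamma-1+\frac{\gamma\theta}{\Gamma}\Big\}.
\]
\begin{itemize}
\item[(i)] For either loss, the minimax risk over $\FF(\alpha,\gamma,s)$ is polynomially larger than $N^{-p_\square/\kappa_0}$ if $s<s^\star$. It has this order if $s=s^\star$, and it is polynomially smaller if $s>s^\star$.
\item[(ii)] If $s>s^{\star\star}$, the minimax risk for $d_\Delta$ has order $N^{-\gamma/(2\gamma+d-1+2B)}$.
\end{itemize}
\end{cor}

\rem{5} The rate in (ii) is the classical rate for deconvolving a $\gamma$-smooth function of $d-1$ variables \cite{Fan,CL}. It involves neither $\alpha$ nor $\beta_d$. In this range the hardest features of the boundary oscillate too quickly for the amplitude to imitate them, so a vertical bandwidth of order one suffices to see them.

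\rem{6} Take $d=2$, $\gamma=2$, $\alpha=\infty$ and Laplace errors, so that $\beta_1=\beta_2=2$. Then $\kappa_0=15/2$ and $s^\star=2/5$, and all four regimes occur:
\[
\begin{array}{c|cccc}
s&(0,1]&[1,\frac53]&[\frac53,\frac{11}5]&[\frac{11}5,\infty)\\[1mm]\hline\\[-3mm]
\kappa&\frac52+\frac7{s+1}&\frac{15-3s}2&2+\frac8{s+1}&\frac92
\end{array}
\]
The only critical value is $s=5/3$.

\section{Conclusion}\label{s:conclusion}

\begin{description}
\item[Comparison with \cite{LM13}] Smoothness of $f-g$ and a stronger margin assumption do lead to the exponent $\kappa_0$, as suggested there. Within the classes \eqref{eq:class}, the amount of smoothness needed is exactly $s^\star$. By Remark 1, it also follows that the lower bounds of \cite{LM13} are not sharp on their own class, for $\gamma>1$ and suitable constants.

\item[Comparison with \cite{GTZ}] Setting $d=1$ and $\alpha=\infty$ formally in the first line of \eqref{eq:kappa} gives the change-point rate of \cite{GTZ}. The tilt and the competition between horizontal scales have no counterpart in dimension one.

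\item[The critical case] When $s\theta=\Gamma$ and $\gamma-1<s\le\gamma$, all the scales $r_j$ contribute equally to our upper bound. We have not determined whether a logarithmic factor is needed there.

\item[Adaptation and computation] The classifier uses $\eta$ and the parameters of the class, including the exact value of $\alpha$. We make no claim about adaptation to them, or about the cost of minimizing \eqref{eq:pilot}.
\end{description}

\section{Preliminaries to the proofs}\label{s:prelim}

From now on, $c$ and $C$ are positive constants which may change from line to line. They do not depend on the sample sizes, on the elements of $\Theta$, or on $u_0$. We always take $N$ large enough.

We use the following standard facts about H\"older classes on a cube. A bounded subset of $\Sigma(\gamma,L)$ has uniformly bounded derivatives up to order $\lfloor\gamma\rfloor$, and is uniformly H\"older of order $\gamma\wedge1$. Composing its elements with polynomial maps of bounded degree and bounded coefficients changes $L$ by a bounded factor. Finally, if $\lambda>0$ and the derivatives of order $j$ of a smooth function are bounded by $L\lambda^{\gamma-j}$ for $0\le j\le\lfloor\gamma\rfloor+1$, then this function belongs to $\Sigma(\gamma,CL)$.

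The upper bound rests on the next statement. It says that, for two elements of $\Theta$ which the dictionary cannot separate, the difference of the boundaries is almost a linear functional of $h-\tilde h$.

\begin{prop}\label{prop:lin}
Let $C_0>0$. Let $(a,b)$ and $(\tilde a,\tilde b)$ be in $\Theta$, write $h=h_{a,b}$ and $\tilde h=h_{\tilde a,\tilde b}$, and suppose that
\begin{equation}\label{eq:close}
\Big|\int(h-\tilde h)\phi\Big|\le C_0V(\phi)\log N\qquad\text{for all }\phi\in\DD .
\end{equation}
Then, for $N$ large enough and every $u_0\in I$, with $\phi_j$ and $T_j$ as in \eqref{eq:phij},
\[
\Big|b(u_0)-\tilde b(u_0)-\sum_{j=0}^J\frac1{T_j}\int(h-\tilde h)\phi_j\Big|\le C\bar\delta .
\]
\end{prop}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

As in \cite{MT,LM13}, we apply Assouad's lemma to a family in which one density is fixed. As in \cite{LM13}, the other density has heavy tails outside $K$. We suppose $n\le m$ and perturb $f$. If $m<n$, the same proof applies with $f$ fixed and $g$ perturbed in the opposite direction.

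\subsubsection{Construction of the family}

We use a slope $\tau$, a width $w$ and a thickness $\ell$, chosen from the following table.
\[
\begin{array}{c|c|c|c|c}
\text{case}&\text{range}&\tau&w&\ell\\\hline
\text{(a)}&s<\gamma-1&1/(8d)&\delta^{1/\gamma}&\delta^{1/(s+1)}\\
\text{(b)}&s\ge\gamma-1&0&\delta^{1/(s+1)}&\delta^{1/(s+1)}\\
\text{(c)}&s\ge\gamma-1&0&\delta^{1/\gamma}&\delta^{(1-s/\gamma)_+}
\end{array}
\]
For $s\ge\gamma-1$, we take (b) if the first term attains the maximum in \eqref{eq:kappa}, and (c) otherwise. In (a), $\ell/w$ is a positive power of $\delta$. In (b) and (c), $w\le\ell$. In every case
\begin{equation}\label{eq:balance}
\delta\le w^\gamma,\qquad \delta^2\,\ell^{\theta}\,w^{d-1}(w\wedge\ell)^{2B}=1/N .
\end{equation}
Moreover, either $\ell\to0$ and $\delta=\ell(w\wedge\ell)^s$, or we are in case (c) with $\ell=1$.

Let $b_0(u)=\frac12+\tau\sum_{i<d}(u_i-\frac12)$. Choose $a_*\in(a_0,a_1)$ with $4a_*<1\wedge c_1$. On $K$, put
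\[
g=2a_*,\qquad f_0(u,y)=2a_*+a_*\,\sigma(b_0(u)-y).
\]
Outside $K$, let $g$ and $f_0$ be the multiples of $\prod_i(1+x_i^2/\Lambda^2)^{-1}$ which make them probability densities. For a large fixed $\Lambda$, they are bounded there by $c_1/2$.

Fix an integer $M\ge B+\beta_d+1$, to be enlarged in case (a). Place in $I$ a number $H\asymp w^{1-d}$ of disjoint cubes of side $2^Mw$, called blocks. Divide each block into cells of side $w$, indexed by $\mathbf k\in\{0,\dots,2^M-1\}^{d-1}$. Let $\mathsf t(j)=\pm1$ be the coefficient of $X^j$ in $\prod_{i=0}^{M-1}(1-X^{2^i})$. This polynomial vanishes to order $M$ at $X=1$, which gives Prouhet's identity
\begin{equation}\label{eq:prouhet}
\sum_{j=0}^{2^M-1}\mathsf t(j)\,q(j)=0\quad\text{for every polynomial $q$ of degree less than $M$.}
\end{equation}
Give the cell $\mathbf k$ the sign $\mathsf t(\mathbf k)=\prod_i\mathsf t(\mathbf k_i)$.

Let $\varphi$ be a nonzero smooth function supported in $(0,1)^{d-1}$, with $0\le\varphi\le1$, and let $c_\star>0$ be a small constant. The bump of a cell with lower corner $u_{\mathbf k}$ is $z_{\mathbf k}(u)=c_\star\delta\,\varphi((u-u_{\mathbf k})/w)$. For $\omega\in\{-1,1\}^H$, let $z_\omega$ be the sum, over the blocks $j=1,\dots,H$, of the bumps of those cells of block $j$ whose sign is $\omega_j$. With $D$ the function of Lemma \ref{lem:profile}, define
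\[
b_\omega=b_0+z_\omega,\qquad
f_\omega(u,y)=f_0(u,y)+a_*\ell^\nu D\Big(\frac{z_\omega(u)}\ell,\frac{b_0(u)-y}\ell\Big),\quad (u,y)\in\R^d .
\]

\subsubsection{Verification of the assumptions}

By Lemma \ref{lem:profile}(i) and the homogeneity of $\sigma$, we have on $K$
\[
(f_\omega-g)(u,y)=a_\omega(u,y)\,\sigma(b_\omega(u)-y),\qquad
a_\omega(u,y)=a_*+a_*A\Big(\frac{z_\omega(u)}\ell,\frac{b_0(u)-y}\ell\Big).
\]
The function $b_0$ is affine, $\gamma>1$ and $\delta\le w^\gamma$. Hence $b_\omega\in\Sigma(\gamma,L)$ for $c_\star$ small, and $\frac14\le b_\omega\le\frac34$.

If $\ell=1$, then $|b_0(u)-y|\le\frac12$ on $K$, so $a_\omega=a_*$ by Lemma \ref{lem:profile}(ii). Otherwise, we use that $A$ has bounded derivatives and that $A(0,\cdot)=0$. Every term in a derivative of $a_\omega-a_*$ then contains a factor which is bounded by a multiple of $z_\omega/\ell$, or is a derivative of $z_\omega/\ell$. So the derivatives of order $j\ge0$ of $a_\omega-a_*$ are bounded by
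\[
C_j\,c_\star\,\frac\delta\ell\,(w\wedge\ell)^{-j}=C_j\,c_\star\,(w\wedge\ell)^{s-j}.
\]
In both cases, for $c_\star$ small, $a_\omega\in\Sigma(s,L)$ and $a_0\le a_\omega\le a_1\wedge\frac32a_*$. In particular $\frac12a_*\le f_\omega\le4a_*$ on $K$.

Outside $K$ we have $f_\omega=f_0$, except when $\ell=1$. In that case the difference is $O(\delta)$ and is supported in a fixed bounded set. By Lemma \ref{lem:profile}(iii), $\int f_\omega=1$. Therefore $(f_\omega,g)\in\FF(\alpha,\gamma,s)$ and $f_\omega(x)\ge c\prod_i\la x_i\ra^{-2}$ on $\R^d$. Since $\eta$ gives positive mass to some bounded set,
\begin{equation}\label{eq:tail}
f_\omega*\eta(x)\ge c\prod_{i=1}^d\la x_i\ra^{-2},\qquad x\in\R^d .
\end{equation}

\subsubsection{The final bound}

Let $\omega$ and $\omega'$ differ in one block. Up to sign, $f_\omega-f_{\omega'}$ equals
\[
E(u,y)=a_*\ell^\nu\sum_{\mathbf k}\mathsf t(\mathbf k)\,D\Big(\frac{z_{\mathbf k}(u)}\ell,\frac{b_0(u)-y}\ell\Big),
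\]
where the sum is over the cells of that block. Write frequencies as $t=(t',\xi)\in\R^{d-1}\times\R$. By \eqref{eq:tail}, Plancherel's identity and the Noise Assumption,
\begin{equation}\label{eq:chi}
\chi^2(f_\omega*\eta,f_{\omega'}*\eta)\le C\sum_{\mu\in\{0,1\}^d}\|\partial^\mu(E^*\eta^*)\|_2^2
\le C\sum_{\mu\in\{0,1\}^d}\mathcal I_\mu,
\end{equation}
where
\[
\mathcal I_\mu=\int|(x^\mu E)^*(t)|^2\prod_{i=1}^d\la t_i\ra^{-2\beta_i}\,dt .
\]
We claim that $\mathcal I_\mu\le C/N$. Fix $\mu=(\mu',\mu_d)$ and put
\begin{align*}
F_\xi(u)&=e^{-\ii\xi b_0(u)}\int x^\mu E(u,y)\,e^{\ii\xi y}\,dy\\
&=a_*\ell^{\nu+1}u^{\mu'}\sum_{\mathbf k}\mathsf t(\mathbf k)\int(b_0(u)-\ell v)^{\mu_d}D\Big(\frac{z_{\mathbf k}(u)}\ell,v\Big)e^{-\ii\ell\xi v}\,dv .
\end{align*}
This is a smooth function supported in the block, and
\[
|(x^\mu E)^*(t',\xi)|=|F_\xi^*(t'+\tau\xi\mathbf 1)|,\qquad\mathbf 1=(1,\dots,1).
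\]
Apply Lemma \ref{lem:profile}(iv) and the chain rule, using $D(0,\cdot)=0$ and $\delta\le\ell$. For $i<d$ and $0\le j\le M-1$ this gives
\begin{equation}\label{eq:F}
\|\partial_i^jF_\xi\|_2^2\le C\,\delta^2\ell^{2\nu}w^{d-1}\,(1\wedge|\ell\xi|)^{2M-2}\Big(\frac{\la\ell\xi\ra}{w}\Big)^{2j}.
\end{equation}
We shall also use the elementary bound
\begin{equation}\label{eq:int}
\int(1\wedge|\ell\xi|)^{2M-2}\la\xi\ra^{-2\beta}\,d\xi\le C\ell^{2\beta-1},\qquad\tfrac12<\beta\le M-1 .
\end{equation}

\medskip\noindent\emph{Cases (b) and (c).} Here $\tau=0$, so the terms of $E$ are, up to their signs, horizontal translates of one function. By \eqref{eq:prouhet}, $\int u_i^jE\,du_i=0$ for $i<d$ and $j<M$, whatever the values of the other variables. Hence $\int u_i^jF_\xi\,du_i=0$ for $j<M-1$.

Let $F$ be a function of one variable, supported in an interval of length $2^Mw$, whose moments of order less than $M-1$ vanish. Taylor's formula and the Cauchy--Schwarz inequality give $|F^*(t)|\le C|wt|^{M-1}w^{1/2}\|F\|_2$. Use this for $|t|\le1/w$, and Plancherel's identity for $|t|>1/w$. We obtain
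\[
\int|F^*(t)|^2\la t\ra^{-2\beta_i}dt\le Cw^{2\beta_i}\|F\|_2^2 .
\]
Apply this inequality to $F_\xi$ in each of its $d-1$ variables in turn. By \eqref{eq:F} with $j=0$, \eqref{eq:int} and \eqref{eq:balance},
\[
\mathcal I_\mu\le Cw^{2B}\int\|F_\xi\|_2^2\la\xi\ra^{-2\beta_d}d\xi
\le C\delta^2\ell^\theta w^{d-1+2B}=C/N .
\]

\medskip\noindent\emph{Case (a).} Consider first the region where $|t_i|\ge\tau|\xi|/2$ for all $i<d$. There the weight in $\mathcal I_\mu$ is at most $C\la\xi\ra^{-2(B+\beta_d)}$. By \eqref{eq:F} with $j=0$, \eqref{eq:int} and \eqref{eq:balance}, this region contributes at most
\[
C\delta^2\ell^{\theta+2B}w^{d-1}=C/N .
\]
In the remaining region, $|t_i+\tau\xi|\ge\tau|\xi|/2$ for some $i<d$. By \eqref{eq:F} with $j=M-1$, its contribution is at most
\[
C\int|\xi|^{2-2M}\sum_{i<d}\|\partial_i^{M-1}F_\xi\|_2^2\,\la\xi\ra^{-2\beta_d}d\xi
\le C\delta^2\ell^{2\nu}w^{d-1}\Big(\frac\ell w\Big)^{2M-2}.
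\]
Here we used $(1\wedge|\ell\xi|)\la\ell\xi\ra\le2|\ell\xi|$ and $\beta_d>1/2$. Since $\ell/w$ is a positive power of $\delta$, the last bound is at most $C/N$ for a large enough fixed $M$. The claim is proved.

\medskip
The law of the second sample does not depend on $\omega$. By \eqref{eq:chi}, the $\chi^2$ divergence between the laws of the data under $\omega$ and $\omega'$ is therefore at most $(1+C/N)^N-1\le C$. Assouad's lemma \cite[Theorem 2.12]{Tsy} states that, if neighbouring vertices of the hypercube have $\chi^2$ divergence at most $C$, then every estimator $\hat\omega$ has maximal expected Hamming error at least $He^{-C}/4$.

Above each block, the two possible Bayes sets differ by a set of measure at least $c\delta w^{d-1}$. Given $\hat G$, let $\hat\omega_j$ indicate which of the two is closer to $\hat G$ above block $j$. Then
\[
\max_\omega\E_\omega\,d_\Delta(\hat G,G_{b_\omega})\ge cH\delta w^{d-1}\ge c\delta .
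\]
This is the result for $d_\Delta$. Next, for any measurable $S\subset K$, the strip $\{|b(u)-y|\le Q(S)/4\}$ has measure at most $Q(S)/2$. Hence
\[
\int_S|h_{a,b}|\ge\tfrac12a_04^{-\nu}Q(S)^{1+\nu}.
\]
Thus $d_{f,g}\ge c\,d_\Delta^{1+\nu}$, and Jensen's inequality gives the result for $d_{f,g}$.
\finish

\subsection{Proof of Proposition \ref{prop:lin}}

Write $R=b-\tilde b$, and let $\|R\|$ be its supremum norm on $I$. Note that
\[
r_0\ge\ell_0,\qquad \delta=\ell_0^{s+1}\le r_0^{s+1},\qquad r_0^\gamma=\ell_0^{\gamma\wedge(s+1)}.
\]
Lemma \ref{lem:scales}(i) shows that $V(r_0,\ell_0)\le\delta$, and that all the scales used below are allowed in $\DD$.

\subsubsection{Rough localization of the boundary}

Let $\bar\ell=\ell_0^{1+\rho}$, where $\rho>0$ is fixed and satisfies
\[
\rho<1/d,\qquad\rho<\gamma-1,\qquad\rho\,(1+\theta/2+B)<s .
\]
Then $r_0^\gamma=o(\bar\ell)$. We show that
\begin{equation}\label{eq:rough}
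\|R\|\le12\,\bar\ell .
\end{equation}
Suppose not, and take a cube of side $r_0$ in $I$ which contains a maximum point of $|R|$. On this cube, $b$ and $\tilde b$ are within $o(\bar\ell)$ of Taylor polynomials $p$ and $\tilde p$. So $\sup|p-\tilde p|\ge10\bar\ell$ there. The gradient of a polynomial of bounded degree is at most $C/r_0$ times its supremum on the cube. Hence there is a subcube of side $cr_0$ on which $p-\tilde p$ has constant sign and $|p-\tilde p|\ge5\bar\ell$. The two elements of $\Theta$ play symmetric roles in \eqref{eq:close}, so we may assume that the sign is positive.

Take $\phi$ as in \eqref{eq:test} on this subcube, with $\Phi=W$, $r=cr_0$, $\ell=\bar\ell$ and $P=p-\bar\ell$. On its support we have $p-2\bar\ell<y<p-\bar\ell$. Thus $h\ge a_0(\bar\ell/2)^\nu$ and $\tilde h\le0$ there, so $\int(h-\tilde h)\phi\ge c\bar\ell$. On the other hand,
\[
V(\phi)\log N\le C\,\delta\,\ell_0^{-\rho(\theta/2+B)}\log N=o(\bar\ell).
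\]
This contradicts \eqref{eq:close}.

\subsubsection{Comparison of the amplitudes}

Let $\Xi$ be the supremum, over both signs, of $|a_\pm-\tilde a_\pm|$ on the set
\[
U_\pm=\big\{(u,y)\in I\times[\tfrac18,\tfrac78]:\ \pm(b(u)-y)\ge-r_0\big\}.
\]
We show that
\begin{equation}\label{eq:Xi}
\Xi\le C\big(r_0^s\log N+\|R\|/r_0\big).
\end{equation}
The two signs are treated alike, so let $x_0\in U_+$. Since $b$ is Lipschitz, we can find a cube $\mathcal C\subset K$ of side $r_0$, within distance $Cr_0$ of $x_0$, and a number $\lambda\ge2r_0$ such that $\lambda\le b(u)-y\le C\lambda$ on $\mathcal C$. Let $q$ be the Taylor polynomial of $a_+-\tilde a_+$ at $x_0$, and let $\|q\|$ be its supremum norm on $\mathcal C$. We may assume $\|q\|>0$. By \eqref{eq:rough}, $\|R\|\le r_0$. Hence, on $\mathcal C$,
\[
h-\tilde h=\big(q+O(r_0^s)\big)(b(u)-y)^\nu+O(\lambda^{\nu-1}\|R\|).
\]
Let $W_{\mathcal C}$ be the profile $W$ transported to $\mathcal C$ as in \eqref{eq:test}, without the normalizing factor. By the equivalence of norms on polynomials of bounded degree,
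\[
\int(h-\tilde h)\,W_{\mathcal C}\,\frac q{\|q\|}\ge r_0^d\lambda^\nu\big(c\|q\|-Cr_0^s-C\|R\|/r_0\big).
\]
The function $r_0^{1-d-\nu}W_{\mathcal C}\,q/\|q\|$ is a combination, with bounded coefficients, of a bounded number of elements of $\DD$ with $r=\ell=r_0$. Also $V(r_0,r_0)\le V(r_0,\ell_0)\le r_0^{s+1}$. By \eqref{eq:close}, the left side above is therefore at most $Cr_0^{d+\nu+s}\log N$. Since $\lambda\ge r_0$ and $|(a_+-\tilde a_+)(x_0)|=|q(x_0)|\le C\|q\|$, we get \eqref{eq:Xi}.

By \eqref{eq:rough} and \eqref{eq:Xi}, $\Xi\le N^{-c}$. If $s\le\gamma-1$, then $r_0^\gamma=\delta$. If $s>\gamma-1$, then $r_0^{s+1}=\delta$, and \eqref{eq:Xi} gives $\Xi\,r_0^\gamma\le Cr_0^{\gamma-1}(\delta\log N+\|R\|)$. In both cases,
\begin{equation}\label{eq:small}
\Xi\,(\|R\|+r_0^\gamma)\le N^{-c}(\delta+\|R\|).
\end{equation}

\subsubsection{Linearization at one scale}

Fix $u_0\in I$ and $0\le j\le J$. We have $\|\zeta_j\|_1\le C$ and $\ell_0\le\ell_j\le1/16$. On the support of $\zeta_j$ we have $|u-u_0|\le Cr_0$, and every $z$ between $\tilde b(u)$ and $b(u)$ satisfies
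\begin{equation}\label{eq:zP}
|z-P(u)|\le\|R\|+Cr_0^\gamma\le N^{-c}\ell_0 .
\end{equation}
In particular $\phi_j$ is supported in $I\times[\frac18,\frac78]$, and $\phi_j\in\DD$. Write $h-\tilde h=h_1+h_2$, where
\[
h_1=\sum_\pm\tilde a_\pm\,\{\sigma_\pm(b(u)-y)-\sigma_\pm(\tilde b(u)-y)\},\qquad
h_2=\sum_\pm(a_\pm-\tilde a_\pm)\,\sigma_\pm(b(u)-y).
\]

\medskip\noindent\emph{The term $h_1$.} By Fubini's theorem and the homogeneity of $\sigma_\pm$,
\[
\int h_1\phi_j=\int\zeta_j(u)\int_{\tilde b(u)}^{b(u)}\Big[\sum_\pm\int\tilde a_\pm(u,z-\ell_jv)\,k\Big(v+\frac{P(u)-z}{\ell_j}\Big)d\sigma_\pm(v)\Big]dz\,du .
\]
Here $|u-u_0|+|z-\tilde b(u_0)|\le Cr_0$. The $\tilde a_\pm$ are H\"older of order $s\wedge1$, and $k$ is Lipschitz. So, by \eqref{eq:zP}, the bracket equals $T_j+O(N^{-c})$. This gives
\begin{equation}\label{eq:h1}
\int h_1\phi_j=T_j\int\zeta_jR+O(N^{-c}\|R\|).
\end{equation}

\medskip\noindent\emph{The term $h_2$.} We first replace $\sigma_\pm(b(u)-y)$ by $\sigma_\pm(P(u)-y)$. On the support of $\phi_j$, these two functions differ only on $U_\pm$. Since $\sigma_\pm$ is monotone and $|b(u)-P(u)|\le\ell_j$,
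\[
\int_{|P(u)-y|\le\ell_j}|\sigma_\pm(b(u)-y)-\sigma_\pm(P(u)-y)|\,dy\le C\ell_j^\nu\,|b(u)-P(u)| .
\]
The replacement therefore costs at most $C\,\Xi\,(\|R\|+r_0^\gamma)$, which is bounded in \eqref{eq:small}. What remains is
\[
\ell_j\sum_\pm\iint\zeta_j(u)\,(a_\pm-\tilde a_\pm)\big(u,P(u)-\ell_jv\big)\,\sigma_\pm(v)k(v)\,dv\,du .
\]
For $j=0$, expand the amplitudes in $v$ and use \eqref{eq:k}. The expression is $O(\ell_0^{s+1})=O(\delta)$.

For $j\ge1$, expand in $u$ instead. The function $u\mapsto(a_\pm-\tilde a_\pm)(u,P(u)-\ell_jv)$ is in $\Sigma(s,C)$ near $u_0$, uniformly in $|v|\le1$. The function $\zeta_j$ is orthogonal to polynomials of degree at most $\lfloor s\rfloor$, and is supported within $Cr_j$ of $u_0$. So the expression is $O(\ell_jr_j^s)$.

\subsubsection{Summation over the scales}

We have $\sum_j\zeta_j=\psi_{r_J}$. By the moment conditions on $\psi$,
\[
\int\psi_{r_J}R=R(u_0)+O(r_J^\gamma)=R(u_0)+O(\delta).
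\]
Add the estimates for $h_1$ and $h_2$, divide by $T_j\ge a_0$, and sum over $j$. Since $J=O(\log N)$, Lemma \ref{lem:scales}(ii) yields
\begin{equation}\label{eq:key}
\Big|R(u_0)-\sum_{j=0}^J\frac1{T_j}\int(h-\tilde h)\phi_j\Big|\le C\bar\delta+N^{-c}\|R\| .
\end{equation}
By \eqref{eq:close} and Lemma \ref{lem:scales}(ii), the sum in \eqref{eq:key} is $O(\bar\delta\log N)$. Taking the supremum over $u_0$ gives $\|R\|\le C\bar\delta\log N$. The last term of \eqref{eq:key} is then at most $\bar\delta$, and the proposition follows.
\finish

\subsection{Proof of Theorem \ref{thm:upper}}

Let $f-g=h=h_{a,b}$ on $K$. By Lemma \ref{lem:conc}(ii), there is an event $\Omega$, depending only on the first halves of the samples, such that $\P(\Omega^c)\le N^{-p}$ and the criterion \eqref{eq:pilot} at $(a,b)$ is at most $C\log N$ on $\Omega$. The criterion is continuous for the uniform norm on $\Theta$. So on $\Omega$ its value at $(\tilde a,\tilde b)$ is at most $C\log N+1$, and \eqref{eq:close} follows from the triangle inequality.

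Proposition \ref{prop:lin} and \eqref{eq:onestep} now give, on $\Omega$,
\[
|\hat b(u_0)-b(u_0)|\le C\bar\delta+\frac1{a_0}\sum_{j=0}^J\Big|S_2(\phi_j)-\int h\phi_j\Big| .
\]
Given the first halves, the $\phi_j$ are fixed elements of $\DD$. By Lemma \ref{lem:conc}(i) and Minkowski's inequality, the conditional $L^p$ norm of the sum is at most $C\sum_jV(r_j,\ell_j)$. This is at most $C\bar\delta$ by Lemma \ref{lem:scales}(ii). On $\Omega^c$ we use $|\hat b-b|\le1$ and $N^{-p}\le\delta^p$.
\finish

\subsection{Proof of Corollaries \ref{cor:rates} and \ref{cor:threshold}}

We have
\[
d_\Delta(G_{\hat b},G_b)=\int_I|\hat b-b|,\qquad d_{f,g}(G_{\hat b},G_b)\le a_1\int_I|\hat b-b|^{1+\nu}.
\]
So Corollary \ref{cor:rates} follows from Theorem \ref{thm:lower} and from Theorem \ref{thm:upper} with $p=p_\square$.

As a function of $s$, the exponent $\kappa$ is continuous and nonincreasing, and it is strictly decreasing on $(0,\gamma-1]$. On that interval, $\kappa=\kappa_0$ means $(2B+\theta)/(s+1)=2B/\gamma+\theta$, that is, $s=s^\star$. This value is not critical, which proves (i). If $s>s^{\star\star}$, then $s>\gamma$ and $(\Gamma+\theta)/(s+1)<\Gamma/\gamma$. The case is not critical and $\kappa=2+\Gamma/\gamma$, which proves (ii).
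\finish

\section{Appendix}\label{s:appendix}

\subsection{Technical lemmas}

The first lemma describes how a change of amplitude hides a shift $z$ of the boundary.

\begin{lemma}\label{lem:profile}
For every integer $M\ge2$ there are functions $D$ and $A$ on $[0,\frac14]\times\R$ with the following properties.
\begin{itemize}
\item[(i)] $\sigma(v)+D(z,v)=(1+A(z,v))\,\sigma(v+z)$, and $D(0,\cdot)=A(0,\cdot)=0$.
\item[(ii)] $A$ is smooth, has bounded derivatives of every order, and vanishes for $|v|\le\frac12$.
\item[(iii)] $D(z,v)$ vanishes for $|v|\ge1$ and is $O(z)$ for $|v|\ge\frac12$. Moreover $\int v^jD(z,v)\,dv=0$ for $0\le j<M$.
\item[(iv)] For $l\in\{0,1\}$, $i\ge1$ and $\lambda\in\R$,
\[
\Big|\partial_z^i\int D(z,v)\,v^le^{-\ii\lambda v}\,dv\Big|\le C_i\,(1\wedge|\lambda|)^{M-1}\la\lambda\ra^{i-1}.
\]
\end{itemize}
\end{lemma}

\noindent\textsc{Proof.} Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\chi_0,\dots,\chi_{M-1}$ be smooth and supported in $(\frac12,1)$, with $\int v^i\chi_j=\mathbf 1_{\{i=j\}}$ for $0\le i,j<M$. Put
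\[
D_0(z,v)=\chi(v)\{\sigma(v+z)-\sigma(v)\},\qquad
D(z,v)=D_0(z,v)-\sum_{j<M}\chi_j(v)\int t^jD_0(z,t)\,dt .
\]
For a smooth function $F$, a change of variables and an integration by parts give
\[
\partial_z\int D_0(z,v)F(v)\,dv=\int(\chi F)(v-z)\,d\sigma(v).
\]
Hence the moments of $D_0$ are smooth functions of $z$ which vanish at $z=0$. Property (iii) follows. We also get, for $i\ge1$,
\begin{equation}\label{eq:order}
\Big|\partial_z^i\int D(z,v)F(v)\,dv\Big|\le C_i\|F\|_{C^{i-1}[-1,1]} .
\end{equation}
This proves (iv) for $|\lambda|\ge1$. For $|\lambda|<1$, (iii) allows us to subtract from $e^{-\ii\lambda v}$ its Taylor polynomial of degree $M-2$. The remainder and its derivatives in $v$ are $O(|\lambda|^{M-1})$ on $[-1,1]$, so \eqref{eq:order} gives (iv) again.

Finally, set $A=(\sigma(v)+D(z,v))/\sigma(v+z)-1$ for $|v|>\frac14$, and $A=0$ otherwise. For $|v|\le\frac12$ we have $\sigma(v)+D(z,v)=\sigma(v+z)$. So (i) holds, $A$ vanishes for $|v|\le\frac12$, and $A$ is smooth. For $|v|\ge1$ we have $A=(1+z/v)^{-\nu}-1$, which has bounded derivatives. This proves (ii).
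\finish

\begin{lemma}\label{lem:scales}
\begin{itemize}
\item[(i)] We have $V(r_0,\ell_0)\le\delta$. Let $0\le\rho<1/d$ and $c>0$ be fixed. For $N$ large, the inequality $(r\wedge\ell)^{d-1}\ell\ge1/N$ holds whenever $r\ge c(\delta^{1/\gamma}\wedge\ell_0)$ and $\ell\ge\ell_0^{1+\rho}$.
\item[(ii)] The constant $\varepsilon\in[0,s)$ in \eqref{eq:ell} can be chosen so that
\[
\sum_{j=0}^JV(r_j,\ell_j)+\sum_{j=1}^J\ell_jr_j^s\le C\bar\delta .
\]
\end{itemize}
\end{lemma}

\noindent\textsc{Proof.} (i) If $s\le\gamma-1$, the first line of \eqref{eq:kappa} says that $V(r_0,\ell_0)=\delta$. If $s>\gamma-1$, then $r_0=\ell_0$, and $\kappa\ge2+(\Gamma+\theta)/(s+1)$ says that $V(r_0,\ell_0)\le\delta$. Since $2B>d-1$, we have $\kappa\ge2+(d-1)/(\gamma\wedge(s+1))$ in both cases. Therefore
\[
(\delta^{1/\gamma}\wedge\ell_0)^{d-1}\ell_0\ge\delta^{\kappa-1}=\delta^{-1}/N .
\]
The second assertion follows, because $\ell_0^{\rho d}/\delta\to\infty$.

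(ii) If $s\le\gamma-1$, then $J=0$ and (i) suffices. Let $s>\gamma-1$. Then $r_j\le\ell_0\le\ell_j$ and $r_J\asymp\delta^{1/\gamma}$. Put $\bar\jmath=j\wedge(J-j)$. By \eqref{eq:ell},
\[
\ell_jr_j^s\le\delta\,2^{-\varepsilon\bar\jmath},\qquad
V(r_j,\ell_j)\le CN^{-1/2}r_j^{-\Gamma/2}+x_j\,2^{\varepsilon\theta\bar\jmath/2},
\]
where
\[
x_j=N^{-1/2}r_j^{-\Gamma/2}(\ell_02^{js})^{-\theta/2}=x_0\,2^{j(\Gamma-s\theta)/2}.
\]
The terms $N^{-1/2}r_j^{-\Gamma/2}$ increase geometrically. Their sum is $O(\delta)$ because $\kappa\ge2+\Gamma/\gamma$. Next, $x_0\le\delta$ by (i). Since $\ell_02^{Js}\asymp\delta^{1-s/\gamma}$ and $\kappa\ge2+\Gamma/\gamma+\theta(1-s/\gamma)$, we also have $x_J\le C\delta$. There are three cases.

If $\Gamma\ne s\theta$, then $x_j\le C\delta\,2^{-|\Gamma-s\theta|\bar\jmath/2}$. Any $\varepsilon\in(0,s)$ with $\varepsilon\theta<|\Gamma-s\theta|$ makes both sums $O(\delta)$.

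If $\Gamma=s\theta$ and $s>\gamma$, then $\kappa\ge2+s\theta/\gamma$ and
\[
x_j=x_0=\delta^{(\kappa-\theta)/2}\le\delta^{1+\theta(s-\gamma)/(2\gamma)}.
\]
As $2^J\le2/\delta$, a small $\varepsilon>0$ again makes both sums $O(\delta)$.

The remaining case is the critical one. We take $\varepsilon=0$. Each term is then $O(\delta)$, and there are $O(\log N)$ terms.
\finish

\subsection{Deviations of the deconvolution statistics}

\begin{lemma}\label{lem:conc}
Let $f$ and $g$ be densities bounded by $c_1$, and let the Noise Assumption hold.
\begin{itemize}
\item[(i)] For $i\in\{1,2\}$, $\phi\in\DD$ and $x>0$,
\[
\P\Big(\Big|S_i(\phi)-\int(f-g)\phi\Big|>xV(\phi)\Big)\le Ce^{-cx}.
\]
\item[(ii)] For every $p\ge1$ there is a constant $C$ such that, with probability at least $1-N^{-p}$,
\[
\Big|S_1(\phi)-\int(f-g)\phi\Big|\le CV(\phi)\log N\quad\text{for all }\phi\in\DD .
\]
\end{itemize}
\end{lemma}

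\noindent\textsc{Proof.} Let $\phi$ be as in \eqref{eq:test}. Put $\lambda_i=r\wedge\ell$ for $i<d$, and $\lambda_d=\ell$. The support of $\phi$ has measure at most $Cr^{d-1}\ell$, and $P$ has bounded derivatives on $I$. Hence, for every multi-index $\mu$,
\[
\|\lambda^\mu\partial^\mu\phi\|_2^2\le C_\mu\,r^{1-d}\ell^{1-2\nu}.
\]
Since $\la t_i\ra\le\lambda_i^{-1}\la\lambda_it_i\ra$, the Noise Assumption and Plancherel's identity give
\[
\int|\phi_\eta^*(t)|^2\prod_{i=1}^d\la\lambda_it_i\ra^2\,dt
\le Cr^{1-d}\ell^{1-2\nu}\prod_{i=1}^d\lambda_i^{-2\beta_i}=CNV(\phi)^2 .
\]
The densities $f*\eta$ and $g*\eta$ are bounded by $c_1$. So the variance of $\phi_\eta(Z)$ is at most $CNV(\phi)^2$ in either sample. By Fourier inversion, the Cauchy--Schwarz inequality and the constraint $\prod_i\lambda_i\ge1/N$,
\[
\|\phi_\eta\|_\infty\le C\sqrt N\,V(\phi)\prod_{i=1}^d\lambda_i^{-1/2}\le CNV(\phi).
\]
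Bernstein's inequality now gives (i).

For (ii), there are finitely many profiles. For each of them, the parameters $(u_0,P,r,\ell)$ range over a bounded subset of a Euclidean space of fixed dimension, with $r,\ell\ge1/N$. The number $V(\phi)$, and the functions $\phi$ and $\phi_\eta$ in the uniform norm, are Lipschitz in these parameters with constants at most $N^C$. Also $V(\phi)\ge N^{-1/2}$. It is therefore enough to prove the bound on a net of $\DD$ with at most $N^C$ elements. This follows from (i) and a union bound.
\finish

\end{document}
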